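# Forgetful Clones See Through the Blindfold: Optimal Policies from Experts Who Never See the Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

A demonstrator who cannot see the goal has to search for it. When the demonstrations are logged with unmasked observations, the cloned policy sees what the demonstrator did not. We ask what the clone does with this information. A clone that remembers the whole episode ignores it. We prove that a clone that forgets uses it to head for the goal. In tasks with a unique route, such as loop-free mazes, ordinary behavioral cloning of a memoryless policy returns the *shortest-path* policy, with a horizon-free $1/m$ error on unseen tasks, where $m$ is the number of demonstrated tasks. The effect survives finite memory: a clone of random depth-first search with a context of $k$ moves solves a maze of depth $D$ within $(k+1)D$ moves. In environments with loops, we compute the clone of a uniformly random Eulerian search in closed form, and its most likely action is exactly one step of policy iteration. Finally, a single task-independent demonstrator has a near-optimal clone in every episodic MDP of a given size. No rewards, relabeling or reweighting are involved.

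## 1 Introduction

Behavioral cloning (BC) fits a policy to recorded observation-action pairs. Zisselman et al. [1] showed that BC can generalize better when the demonstrator wears a *blindfold*, which hides part of the task and forces exploration. Their protocol has an unusual asymmetry. The expert sees masked observations, but the policy is trained on unmasked ones. In a maze, the clone can see the cheese that the expert was looking for.

What does the clone do with the information that the expert never had? The obvious answer is "nothing", since the expert's decisions cannot depend on it. Accordingly, the analysis in [1] lets the clone inherit the expert's inefficiency.

A small example shows that this answer is incomplete. One of $K$ doors opens, and a blind expert tries the doors in random order, without repetition, until it succeeds. Every demonstration contains the right door, while it contains a given wrong door with probability $1/2$. A memoryless clone that sees which door is right therefore assigns probability $2/(K+1)$ to it, and $1/(K+1)$ to each of the others. Taking its most likely action, the clone succeeds at once. The expert needs $(K+1)/2$ attempts on average.

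Our main finding is that this is a general mechanism, which we establish in four settings.

1. **Unique routes.** For any blindfold and any expert that does not repeat itself, memoryless BC learns the shortest-path policy on unseen tasks, provided no wrong turn is certain to be taken (Theorem 3.1). With unlimited data, an arbitrarily weak aversion to repetition suffices (Theorem 3.3).
2. **Finite context.** The effect persists for every context length, at a cost linear in that length (Theorem 4.1).
3. **Loops.** On every Eulerian graph, cloning the maximum-entropy Bayes-optimal searcher performs an exact advantage-weighted update (Theorem 4.2).
4. **Stochastic tasks.** One expert, whose plan is drawn without knowing the task, has a near-optimal clone in all episodic MDPs of a given size (Theorem 4.3).

Clones that outperform their teachers are known, through denoising or pooling of skill that the teachers already have [2]. Here the teacher may know nothing about the goal. The results also suggest a second role for the recurrent network in [1]: memory is what keeps the clone blind.

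## 2 Problem formulation

**Setting.** Until Section 4.3, a task $\theta$ is a finite directed multigraph with a start state and a set of *goal edges*. Vertices are states, and edges are state-action pairs $(s,a)$. An episode ends when a goal edge is taken, and a path that ends in this way is *successful*. A *perfect maze* is a tree whose edges can be crossed in both directions, and its goal edges are those entering a goal cell. Tasks are drawn as $T\sim P_0$.

The expert may be randomized and history-dependent, and may wear any blindfold. The logged observation shows the graph, the goal and the current state. We omit the first two from the notation and write $\pi(s)$. For a demonstration $\tau$, let $N_\tau(s,a)$ count the occurrences of $(s,a)$, and let $d(s,a)=\mathbb E\,N_\tau(s,a)$.

**Behavioral cloning.** With unlimited data and capacity, the memoryless policy minimizing the negative log likelihood is
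$$\bar\pi(a\mid s)=\frac{d(s,a)}{\sum_b d(s,b)}.$$
The *$k$-context clone* is defined in the same way, with $s$ replaced by the path $w$ formed by the last $k$ moves, or by the whole history when it is shorter. Then $d(w,a)$ is the expected number of times that $w$ is followed by $a$. A *greedy* clone takes its most likely action, as the robot policies in [1] do. Ties are broken arbitrarily.

With finite data, we have $n$ independent demonstrations $\tau_{ij}$ on each of $m$ independent tasks, and a class $\Pi$ of deterministic memoryless policies. The cloned policy is
$$\widehat\pi\in\arg\min_{\pi\in\Pi}\sum_{i,j}\mathcal L_{\tau_{ij}}(\pi),\qquad \mathcal L_\tau(\pi)=|\tau|-\sum_s N_\tau(s,\pi(s)).\tag{1}$$
Here $\mathcal L_\tau$ counts mispredicted actions. Problem (1) is also maximum likelihood over the softened policies proportional to $\exp(\beta\mathbf 1[a=\pi(s)])$, for any fixed $\beta>0$.

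**When nothing happens.** The effect needs three ingredients. The expert must remember, since a memoryless expert is cloned exactly. The clone must forget, since given the full history a goal-blind expert's action does not depend on the goal. The clone must also favor its likelier actions, since sampling from $\bar\pi$ reproduces the counts $d$, and hence the expert's mean time [3, 4].

## 3 Generalization analysis

We begin with tasks that can be solved in essentially one way.

**Assumption 1.** From every state $s$ there is a successful path, and there is an action $\pi^*(s)$ that every successful path from $s$ takes at $s$ at least once.

Perfect mazes, the door example, and combination locks with resets satisfy this assumption. A shortest successful path visits no state twice, so it follows $\pi^*$. We call the one from the start state the *route*.

**Assumption 2.** Every demonstration is successful and repeats no state-action pair.

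**Assumption 3.** There is $\gamma>0$ such that, in every task, for every state $s$ on the route and every $a\ne\pi^*(s)$, a demonstration contains $(s,a)$ with probability at most $1-\gamma$.

**Assumption 4.** The class $\Pi$ is finite and contains $\pi^*$.

Assumption 2 is the classical rule of never walking a corridor twice in the same direction [5]. If failed demonstrations are discarded, Assumptions 2 and 3 refer to the retained ones. The class $\Pi$ need not contain anything resembling the expert.

**Theorem 3.1.** *Under Assumptions 1–4, with probability at least $1-\delta$, every solution of (1) satisfies*
$$\Pr_{T\sim P_0}\big[\widehat\pi\text{ does not follow the shortest path in }T\big]\le\frac{\log(|\Pi|/\delta)}{m\,\big(1-(1-\gamma)^n\big)}.$$

All proofs are in Appendix A. The bound has no term for the expert's suboptimality, the horizon, or the strength of the blindfold. A sighted expert has $\gamma=1$, which gives the usual realizable rate (compare [6]). A learner aware of the effect could recover the route by erasing loops from the demonstrations. The theorem says that unmodified BC does so by itself.

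The standard blind expert for a perfect maze is *random depth-first search* (DFS). Each cell draws an independent uniform cyclic order of its neighbors. The first move is uniform. On entering a cell from one neighbor, the expert leaves toward the next neighbor in that cell's order. For this expert $\gamma=1/2$, and the comparison with sighted data goes both ways.

**Proposition 3.2.** *In a perfect maze, let $\operatorname{err}(\pi)$ be the number of mistakes of a deterministic memoryless policy $\pi$ on the sighted demonstration. For random DFS,*
$$0\le\mathcal L_\tau(\pi)-\mathcal L_\tau(\pi^*)\le\operatorname{err}(\pi),\qquad \mathbb E\big[\mathcal L_\tau(\pi)-\mathcal L_\tau(\pi^*)\big]\ge\tfrac12\operatorname{err}(\pi).$$

Thus, for every class $\Pi$, the blindfolded and sighted objectives agree in expectation, up to an additive constant and a factor of two. Every policy that fits the sighted demonstrations, including one that overfits them, also solves (1) on the blindfolded ones. Without memory, this blindfold does not make the learning problem easier.

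**Overcoming assumptions.** Real explorers do repeat themselves. Consider a *count-based* expert, which takes action $a$ at $s$ with probability proportional to $f(c)$, where $c$ is the number of times it has already taken $(s,a)$ and $f>0$.

**Theorem 3.3.** *Under Assumption 1, let $s$ be visited with positive probability by a count-based expert, and let $a\ne\pi^*(s)$.*

- *If $f$ is strictly decreasing, then $d(s,a)<d(s,\pi^*(s))<\infty$.*
- *If $f$ is constant, then $d(s,a)=d(s,\pi^*(s))<\infty$.*
- *If $f$ is strictly increasing and bounded, then $d(s,\pi^*(s))<d(s,a)<\infty$.*

Any such preference for novelty, however weak, makes the greedy clone optimal. Any such preference for habit makes it choose wrongly wherever it has a choice. The next section relaxes the other two restrictions, on the clone's memory and on the uniqueness of the route.

## 4 Case studies

### 4.1 Mazes with a long context

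**Setup.** Fix a perfect maze with goal cell $g$, and let $D$ be the largest distance from a cell to $g$. The expert is random DFS. Its first move is uniform among all directed edges that do not leave $g$, so the start cannot be read off later observations.

**Theorem 4.1.** *For every $k\ge0$, the greedy $k$-context clone reaches the goal within $(k+1)D$ moves, from every start.*

**Results.** On a complete binary tree with $S$ cells and a uniformly random goal, any goal-blind policy needs $\Omega(S)$ moves on average. The clone needs $O((k+1)\log S)$. During its first $k$ moves it sees the whole history and is as blind as the expert. After that it obeys a simple rule: *move toward the goal, unless you remember entering this cell from the goal's side.*

### 4.2 Peg insertion and other tasks with loops

**Setup.** Let the task graph be strongly connected, with $M$ edges, and with in-degree equal to out-degree at each state. This covers environments in which moves come in opposite pairs, and those in which each action permutes the states. There is one goal edge $g$. The expert knows the graph but not $g$.

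For peg insertion, take poses in $\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_r}$, with $q_i\ge3$. The actions change one coordinate by $\pm1$, or push, which is a self-loop. The goal edge is the push at the correct pose.

If $g$ is uniform among the edges, a blind search needs at least $(M+1)/2$ moves on average, with equality exactly when it follows an Eulerian circuit. We take the Bayes-optimal expert of maximum entropy, which follows a uniformly random Eulerian circuit from a uniformly random edge.

To see why its clone improves, fix the circuit and let $R(e)$ be the number of moves from an edge $e$ to $g$, both included. Exactly $M+1-R(e)$ first moves give a demonstration containing $e$. Hence
$$d(e)=\frac{M+1-\mathbb E\,R(e)}{M}.$$
Stopping at success weights each action by its return. The expert is not Markovian, so $\mathbb E\,R$ need not obey a Bellman equation, and this identity alone does not show that the greedy clone reaches the goal. That requires computing $\mathbb E\,R$.

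Let $V(s)$ be the expected number of moves that the uniformly random policy needs from $s$, and let $Q(s,a)$ be the same when its first action is $a$. Let $V^{\leftarrow}(s)$ be the analogue of $V(s)$ with all edges reversed.

**Theorem 4.2.** *In this setting,*
$$d(s,a)=\frac{M+1+V^{\leftarrow}(s)-Q(s,a)}{2M}.\tag{2}$$
*Moreover, the following hold.*

*(a) The greedy memoryless clone is one step of policy iteration from the uniform policy. It reaches the goal without revisiting a state.*

*(b) In peg insertion it follows a shortest path.*

*(c) Suppose all tasks have at most $S$ states and $M$ edges, and $\Pi$ is finite and contains a policy that minimizes $Q(s,\cdot)$ at every state of every task. With probability at least $1-\delta$, every solution of (1) reaches the goal in a fresh task, except with probability at most $2MS\sqrt{2\log(|\Pi|/\delta)/m}$.*

**Results.** Normalizing (2) gives
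$$\bar\pi(a\mid s)=\frac1{\deg s}\left(1+\frac{V(s)-Q(s,a)}{M+1+V^{\leftarrow}(s)-V(s)}\right).$$
This is an advantage-weighted update of the uniform policy, toward a goal that the expert cannot see. In peg insertion the expert takes more than $r\prod_i q_i$ moves on average, and its greedy clone takes at most $1+\sum_i q_i/2$.

### 4.3 Stochastic tasks with resets

**Setup.** Fix a finite action set $\mathcal A$ and a finite state set divided into $H$ layers. A task specifies an initial distribution, stochastic transitions between consecutive layers, and a success probability for each state-action pair of the last layer. A demonstration is a sequence of $H$-step attempts that stops at the first success. The clone sees the task and the current state. Let $p_\pi$ be the probability that a policy $\pi$ succeeds in one attempt, and let $p^*=\max_\pi p_\pi$.

**Theorem 4.3.** *For every $\varepsilon>0$ there is a distribution over sequences of policies, one policy per attempt, with the following property. In every task with $p^*>0$, the greedy memoryless clone of this expert succeeds in one attempt with probability at least $(1-\varepsilon)p^*$. The expert can be chosen arbitrarily close in total variation to one that acts uniformly at random.*

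**Results.** The expert draws its plan before the task is chosen. How little a demonstrator knows about the task therefore places no limit on the quality of its clone. This is an existence result: the construction leaves very small margins between actions, and we claim no useful sample bound for it.

## 5 Related works

**Information asymmetry in imitation.** The setting comes from Zisselman et al. [1], whose analysis concerns a clone that reproduces the blindfolded expert. Most other work treats the opposite asymmetry, in which the expert sees more than the learner [7]. Causal confusion [8] also arises from inputs that predict the expert's action without causing it. In our setting that correlation is created by termination, and it points toward the goal.

**Memory.** Markov policies can match the occupancy of history-dependent ones [3, 4], although memory helps exploration within an episode [9]. Li et al. [10] characterize the memory needed to reproduce an expert exactly. We describe what is learned with less.

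**Outperforming the demonstrator.** The closest work is by Zhang et al. [2], who show that low-temperature decoding can beat the experts by denoising them or by taking a majority vote. We use the same decoding. Their experts are fixed functions of the model's input, and the improvement draws on skill those functions contain. Reward-weighted regression [11] and hindsight relabeling [12, 13] improve on the data by changing its weights or labels, whereas we change neither. Laidlaw et al. [14] found that acting greedily on the uniform policy's $Q$-function is optimal in many benchmark environments, which suggests that the step in Theorem 4.2 can be substantial beyond our examples.

**Random walks and Eulerian circuits.** We use Rubin's exponential construction [15]. The negative drift in Lemma A.1 is familiar from self-repelling walks on directed edges [16]. Lemma A.3 is derived from the BEST theorem [17], which has been connected to random walks before, for example in [18]. We are not aware of an earlier statement of that lemma or of (2).

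## 6 Conclusion

A clone that sees more than its expert and remembers less can turn blind search into goal-directed behavior. It becomes optimal when the route is unique, and it performs an exact step of policy iteration on Eulerian graphs. A single blindfolded dataset can thus train either an explorer or a shortest-path policy, depending on the context length.

The analysis has limitations. Theorems 3.3, 4.1 and 4.3 concern unlimited data. Theorem 4.1 needs a random start and models memory as a sliding window, which a recurrent network is not. Theorem 4.2 needs a single goal edge. We report no experiments, and whether human demonstrations show the effect remains to be tested.

## A Proofs

Each main argument is followed by the lemma it needs.

### A.1 Unique routes

**Proof of Theorem 3.1.** By Assumptions 1 and 2, a demonstration that visits $s$ has $N_\tau(s,\pi^*(s))=1$ and $N_\tau(s,a)\le1$ for all $a$. Hence
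$$\mathcal L_\tau(\pi)-\mathcal L_\tau(\pi^*)=\#\{s\text{ visited by }\tau:\ (s,\pi(s))\notin\tau\}\ge0.\tag{3}$$
Since $\pi^*\in\Pi$, a solution of (1) makes (3) zero on every training demonstration.

Every demonstration visits every route state, by Assumption 1 and induction along the route. If $\pi$ does not follow the route in a task, then $\pi(s)\ne\pi^*(s)$ at some route state $s$. By Assumption 3, the probability that (3) vanishes on all $n$ demonstrations of that task is at most $(1-\gamma)^n$.

A policy that leaves the route on a set of tasks of probability $\varepsilon$ therefore solves (1) with probability at most $\exp(-m\varepsilon(1-(1-\gamma)^n))$. A union bound over $\Pi$ concludes. ∎

**Proof of Proposition 3.2.** Random DFS completely tours every branch off the route that it enters. It thus takes every action at each visited off-route cell, and such cells contribute nothing to (3). This gives the first claim.

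At a route cell, the expert never takes the action pointing back along the route. It tries the other actions in uniformly random order until it takes $\pi^*(s)$. Each wrong action is therefore absent with probability at least $1/2$, which gives the second claim. ∎

### A.2 Count-based experts

**Proof of Theorem 3.3.** Give each pair $(s,a)$ an independent clock, whose waiting times are independent exponentials of rates $f(0),f(1),\dots$. Ordering the rings at $s$ gives an infinite *stack* of actions, and the expert takes the next action of the stack at each visit. This generates the expert's law [15]. Since $f$ is bounded, each action appears infinitely often in its stack. The goal is then reached almost surely: otherwise some state is visited infinitely often, and so is every edge reachable from it.

Let $B(s)$ be the set of states from which every successful path takes an action at $s$. Consider an edge $(x,b)\ne(s,\pi^*(s))$ with $x\in B(s)$. If it were a goal edge or led outside $B(s)$, there would be a successful path that begins with it and takes no later action at $s$. For $x\ne s$ this contradicts $x\in B(s)$, and for $x=s$ it contradicts Assumption 1. On the other hand, $(s,\pi^*(s))$ is a goal edge or leads outside $B(s)$, because the shortest path from $s$ does not return to $s$.

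So every stay in $B(s)$ ends with the edge $(s,\pi^*(s))$ and contains it exactly once. The number $J=N_\tau(s,\pi^*(s))$ of stays is determined by the start and the stacks outside $B(s)$. It is thus independent of the stack at $s$. Also, $N_\tau(s,a)$ is the number of occurrences of $a$ in that stack before the $J$-th occurrence of $\pi^*(s)$. Conditioning on $J$ and applying Lemma A.1 gives all three claims, provided $\mathbb EJ<\infty$.

We prove finiteness by induction on the distance to the goal. Let $(x,b)$ lead from $x\notin B(s)$ to $y\in B(s)$. Then $b\ne\pi^*(x)$, since otherwise $x\in B(s)$. Hence $y\in B(x)$, and the shortest path from $y$ visits both $x$ and $s$. If it visited $x$ first, every successful path from $x$ would visit $s$, which is false. So $x$ is closer to the goal than $s$, and $d(x,b)<\infty$ by induction and Lemma A.1. Finally, $\mathbb EJ$ is at most one plus the sum of these $d(x,b)$. ∎

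**Lemma A.1.** *Let $X_j$ count the occurrences of $a$ in a stack before the $j$-th occurrence of another action, where $j\ge1$. In the three cases of Theorem 3.3, $\mathbb EX_j<j$, $\mathbb EX_j=j$ and $\mathbb EX_j>j$, respectively. In all three, $\mathbb EX_j\le j\sup f/f(0)$.*

**Proof.** The counts $(i,l)$ of the two actions form a Markov chain in which $i$ increases with probability $f(i)/(f(i)+f(l))$, and $l$ increases otherwise. Let $v(i,l)$ be the probability that it visits $(i,l)$. By symmetry, $v(i,l)=v(l,i)$.

Stop the chain when $l=j$. The stopping time has finite mean, because for $l<j$ the probability of increasing $l$ is bounded away from zero. Summing the expected increments of $i-l$ gives
$$\mathbb EX_j-j=\sum_{l<j}\sum_{i\ge0}v(i,l)\,\frac{f(i)-f(l)}{f(i)+f(l)}.$$
The terms with $i<j$ cancel by antisymmetry. The others have $i>l$, so they are all negative, all zero, or all positive, respectively.

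The last bound is immediate in the first two cases. In the third, each step increases $l$ with probability at least $f(0)/(f(0)+\sup f)$. ∎

### A.3 Finite context

**Proof of Theorem 4.1.** Root the maze at $g$. The clone only takes actions with $d(w,a)>0$, so each context it meets has positive probability under the expert.

Call a time $t\ge k$ *free* if none of the last $k$ moves goes from the parent of the current cell to that cell. By Lemma A.2, at a free time the clone moves from its cell $s$ to the parent $b$. Unless $b=g$, the next time is also free. Indeed, a remembered move from the parent of $b$ into $b$ would have been followed by a move from $b$ to $s$, which would have been remembered at time $t$. After a free time, the clone thus reaches $g$ within $D$ moves. This settles $k=0$.

Let $k\ge1$. If $t\ge k$ is not free, the clone was at the parent of its current cell at some time in $[t-k,t-1]$. By induction, as long as no time has been free and $g$ has not been reached, the depth at time $t$ is at least $1+\lfloor t/k\rfloor$. The depth never exceeds $D$, so a free time or the goal occurs by time $kD$. ∎

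**Lemma A.2.** *Let $w$ be a context of $k$ moves that has positive probability and ends at $s$. Let $b$ be the parent of $s$. If $w$ does not contain the move $b\to s$, then moving to $b$ is the unique maximizer of $d(w,\cdot)$.*

**Proof.** The cyclic orders arrange all directed edges of the tree into one circuit $C$. Let $\Lambda$ be twice the number of cells in the component of $s$ after deleting $g$. The circuit covers this component in one excursion of $\Lambda$ moves from $g$ to $g$.

For a neighbor $u$ of $s$, let $wu$ be $w$ followed by $s\to u$. This path occurs in $C$ at most once. When it does, let $R$ count the moves from $s\to u$ to the next arrival at $g$, both included. The first move of $wu$ then has position $\Lambda-R-k+1$ in the excursion. A demonstration contains $wu$ exactly when it begins at one of the positions $2,\dots,\Lambda-R-k+1$. Hence, up to a constant factor,
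$$d(w,u)=\Pr[wu\subset C]\;\mathbb E[\Lambda-k-R\mid wu\subset C].\tag{4}$$

If $k=0$, the probability is one for every $u$. Among the moves out of $s$, the move $s\to b$ comes last in the excursion, so it has the smallest $R$.

Let $k\ge1$ and condition on $w\subset C$. Since $w$ avoids $b\to s$, it stays in the subtree of $s$. The conditioning fixes some successors in the cyclic orders of that subtree, and leaves the orders independent. At $s$, it says that certain children $y_0,\dots,y_j$ are consecutive, where $y_j$ is the cell from which $w$ last entered $s$. The remaining neighbors, which include $b$, follow $y_j$ in uniformly random order. The probability in (4) is therefore the same for all remaining neighbors, and zero for the others.

Write $R=R'+R''$, where $R'$ counts the moves before $s\to b$. The term $R''$ depends only on orders outside the subtree, so its conditional mean does not depend on $u$. The term $R'$ is zero for $u=b$ and positive otherwise. Thus (4) is uniquely maximized at $b$. ∎

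### A.4 Eulerian search

The uniform policy, ignoring termination, defines a Markov chain on edges. Its transition matrix $P$ is irreducible and doubly stochastic. Let $h(e,e')$ be its expected hitting time, with $h(e,e)=0$. Let $h^{\leftarrow}$ be the same for $P^\top$, and put $\Delta=h-h^{\leftarrow}$. We use three standard facts for irreducible chains with uniform stationary law on $M$ points [19].

- The mean return time to each point is $M$.
- For $e\ne e'$, we have $h(e,e')+h(e',e)=M/\Pr_e[\text{hit }e'\text{ before returning to }e]$.
- We have $h(e,e')=M(Z_{e'e'}-Z_{ee'})$, where $Z=(I-P+\mathbf 1\mathbf 1^\top/M)^{-1}$.

The last fact gives $\Delta(e,e')=M(Z_{e'e}-Z_{ee'})$. All row and column sums of $Z$ are one, so those of $\Delta$ are zero.

**Proof of Theorem 4.2.** Let $e=(s,a)\ne g$. A demonstration contains $e$ exactly when its first move $e_1$ is $e$, or $e_1,e,g$ are distinct and appear in this cyclic order. Apply Lemma A.3 and sum over $e_1$. The numerator in (5) vanishes for $e_1\in\{e,g\}$, so its sum may be extended to all edges, where it equals $-M\Delta(e,g)$. Thus
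$$d(e)=\frac1M\left(1+\frac{M-2}{2}-\frac{\Delta(e,g)}2\right)=\frac{M-h(e,g)+h^{\leftarrow}(e,g)}{2M}.$$
Since $h(e,g)=Q(s,a)-1$ and $h^{\leftarrow}(e,g)=V^{\leftarrow}(s)$, this is (2). For $e=g$ we have $d=1$ and $Q=1$, while $V^{\leftarrow}(s)=M$ is a mean return time. So (2) holds there too.

*(a)* By (2), the greedy action minimizes $Q(s,\cdot)$, whose average is $V(s)$. If it is not $g$, it leads to a state $s'$ with $V(s')=Q(s,a)-1\le V(s)-1$.

*(b)* Up to an additive constant, $V(s)$ is the expected time to reach the correct pose. Running the uniform policy at the rings of a rate-one Poisson clock preserves this expectation. The circular distances of the coordinates from their targets then become independent birth-and-death chains. Two copies of such a chain keep their order if they run independently until they meet and together afterwards. Hence $V$ is a nondecreasing function of each distance. Each greedy move strictly decreases $V$, so it decreases one distance by one.

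*(c)* Let $\pi^\dagger\in\Pi$ minimize $Q$. By (2), the expected excess loss of $\pi$ over $\pi^\dagger$ in a task is at least
$$\frac1{2M}\sum_s\big(Q(s,\pi(s))-Q(s,\pi^\dagger(s))\big),$$
and every term is nonnegative. If $\pi$ fails from some start, it has a cycle avoiding $g$. Along this cycle, $Q(s,\pi(s))-V(s)$ sums to the cycle's length. Since $Q(s,\pi^\dagger(s))\le V(s)$, the expected excess is at least $1/(2M)$.

The average excess on the $n$ demonstrations of a task lies in $[-S,S]$, and a solution of (1) has nonpositive empirical excess. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ its expected excess is at most $S\sqrt{2\log(|\Pi|/\delta)/m}$. Markov's inequality concludes. ∎

**Lemma A.3.** *In a uniformly random Eulerian circuit, distinct edges $e_1,e_2,e_3$ appear in this cyclic order with probability*
$$\frac12+\frac{\Delta(e_2,e_1)-\Delta(e_2,e_3)+\Delta(e_1,e_3)}{2M}.\tag{5}$$

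**Proof.** *Step 1: a determinant for the number of circuits.* Let $G$ be a directed multigraph with equal, positive in- and out-degrees. The BEST theorem [17] states that it has $\operatorname{ec}(G)=t(G)\prod_s(\deg s-1)!$ Eulerian circuits, where $t(G)$ counts spanning arborescences with a fixed root. By the matrix-tree theorem, $t(G)$ equals every cofactor of the Laplacian $L$. Both counts are zero when $G$ is disconnected.

Write $P=AB$, where $A_{es}=\mathbf 1[\operatorname{head}e=s]$ and $B_{se}=\mathbf 1[\operatorname{tail}e=s]/\deg s$. Let $P_{-e}$ omit row and column $e$, and let $E_e$ be the matrix with a single one at $(\operatorname{tail}e,\operatorname{head}e)$. The identity $\det(I-XY)=\det(I-YX)$ and $\det L=0$ give
$$\det(I-P_{-e})=\frac{\det(L+E_e)}{\prod_s\deg s}=\frac{t(G)}{\prod_s\deg s}.$$
Hence $\operatorname{ec}(G)=\det(I-P_{-e})\prod_s(\deg s)!$.

*Step 2: rewiring.* Now let $G$ be the task graph, let $U=\{e_1,e_2,e_3\}$, and let $O$ be the other edges. The chain watched on $U$ has transition matrix
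$$W=P_{UU}+P_{UO}(I-P_{OO})^{-1}P_{OU}.$$
The reversed chain gives $W^\top$, so $W$ is doubly stochastic.

For a permutation $\rho$ of $\{1,2,3\}$, form $G^\rho$ by giving $e_i$ the head of $e_{\rho(i)}$ and keeping its tail. This preserves all degrees and only permutes three rows of $P$. Step 1 with $e=e_3$ and a Schur complement yield
$$\operatorname{ec}(G^\rho)=c\,\kappa(W^\rho),\qquad W^\rho_{ij}=W_{\rho(i)j},\qquad \kappa(W)=(1-W_{11})(1-W_{22})-W_{12}W_{21},$$
where $c\ne0$ does not depend on $\rho$.

A *pairing* chooses at each state a bijection from incoming to outgoing edges, and so splits the edges into closed trails. Eulerian circuits are the pairings with one trail. Among the pairings of $G$ in which every trail meets $U$, let $\nu(\sigma)$ count those in which the next edge of $U$ after $e_i$ is $e_{\sigma(i)}$. Rewiring replaces $\sigma$ by $\sigma\circ\rho$, and the result is an Eulerian circuit exactly when $\sigma\circ\rho$ is a 3-cycle. With $\omega(i)=i+1\bmod 3$, we get
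$$\operatorname{ec}(G)=\nu(\omega)+\nu(\omega^2),\qquad \operatorname{ec}(G^\omega)=\nu(\mathrm{id})+\nu(\omega),\qquad \operatorname{ec}(G^{\omega^2})=\nu(\mathrm{id})+\nu(\omega^2).$$
The desired probability $q=\nu(\omega)/\operatorname{ec}(G)$ therefore satisfies
$$2q-1=\frac{\kappa(W^\omega)-\kappa(W^{\omega^2})}{\kappa(W)}.$$

For any doubly stochastic $3\times3$ matrix $W$, the three principal $2\times2$ minors of $I-W$ are equal. Their sum is $(1-\lambda_2)(1-\lambda_3)$, where $1,\lambda_2,\lambda_3$ are the eigenvalues of $W$. So $3\kappa(W)=2-\operatorname{tr}W+\det W$. Cyclic row shifts preserve the determinant, and double stochasticity gives $W_{12}-W_{21}=W_{23}-W_{32}=W_{31}-W_{13}$. Therefore
$$2q-1=\frac{W_{23}-W_{32}}{\kappa(W)}.\tag{6}$$

*Step 3: hitting times.* From $e_2$, the chain hits $e_3$ before $e_1$ with probability $\varphi=W_{23}/(1-W_{22})$. Splitting at the first visit to $\{e_1,e_3\}$ gives
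$$h(e_2,e_1)-h(e_2,e_3)+h(e_1,e_3)=\varphi\,\big(h(e_1,e_3)+h(e_3,e_1)\big).$$
From $e_1$, the chain hits $e_3$ before returning with probability
$$1-W_{11}-\frac{W_{12}W_{21}}{1-W_{22}}=\frac{\kappa(W)}{1-W_{22}}.$$
By the second standard fact, $h(e_2,e_1)-h(e_2,e_3)+h(e_1,e_3)=MW_{23}/\kappa(W)$. For the reversed chain the same expression equals $MW_{32}/\kappa(W)$. Subtracting and using (6) proves (5). ∎

### A.5 Stochastic tasks

**Proof of Theorem 4.3.** Let $K$ be the number of deterministic memoryless policies. For such a policy $\pi$, let $\mu^\pi(s,a)$ be the probability that one attempt contains $(s,a)$, and put $\bar\mu=K^{-1}\sum_\pi\mu^\pi$. Since the states are layered, the probability of reaching $s$ does not depend on $\pi(s)$. So $\bar\mu(s,a)$ does not depend on $a$.

*The expert.* Fix an integer $\ell\ge|\mathcal A|^HK/\varepsilon$. The expert draws $\pi_1,\pi_2,\dots$ with density $1+\eta\sum_{j=1}^{\ell}(-1)^j\binom{\ell}{j}\psi_j$ with respect to independent uniform policies, where
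$$\psi_j=K^j\,\mathbf 1[\pi_1=\dots=\pi_j]\,\big(K\,\mathbf 1[\pi_{j+1}=\pi_1]-1\big).$$
Under the uniform law, $\psi_j$ is bounded and has mean zero given $\pi_1,\dots,\pi_j$. We thus have a probability density for all small $\eta>0$, and it tends to one uniformly as $\eta\to0$.

*Its counts.* The expected counts are
$$d=\sum_{t\ge1}\mathbb E\Big[\mu^{\pi_t}\prod_{i<t}(1-p_{\pi_i})\Big].$$
The series converges because $p^*>0$. Expand the density. The constant term contributes a multiple of $\bar\mu$. The term $\psi_j$ contributes zero for $t\le j$, a multiple of $\bar\mu$ for $t>j+1$, and $\sum_\pi(1-p_\pi)^j(\mu^\pi-\bar\mu)$ for $t=j+1$. Since $\sum_{j=1}^\ell(-1)^j\binom\ell j(1-p)^j=p^\ell-1$, there is a scalar $\lambda$ with
$$d=\lambda\bar\mu+\eta\sum_\pi p_\pi^\ell\,\mu^\pi.$$
The greedy clone $\widehat\pi$ therefore maximizes, at each state, the occupancy $\tilde\mu=\sum_\pi p_\pi^\ell\mu^\pi\big/\sum_\pi p_\pi^\ell$.

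*Its value.* Let $\operatorname{gap}(s,a)\ge0$ be the loss in optimal success probability from taking $a$ at $s$. By telescoping, $p^*-p_\pi=\langle\mu^\pi,\operatorname{gap}\rangle$. Using $x^\ell(1-x)\le1/\ell$ on $[0,1]$,
$$\langle\tilde\mu,\operatorname{gap}\rangle\le p^*\sum_\pi\Big(\frac{p_\pi}{p^*}\Big)^\ell\Big(1-\frac{p_\pi}{p^*}\Big)\le\frac{Kp^*}{\ell}.$$
The greedy action carries at least a $1/|\mathcal A|$ share of $\tilde\mu$ at each state. Both $\tilde\mu$ and $\mu^{\widehat\pi}$ satisfy the flow equations of the task. Induction over layers then gives $\mu^{\widehat\pi}\le|\mathcal A|^i\tilde\mu$ on layer $i$. Hence
$$p^*-p_{\widehat\pi}\le\frac{|\mathcal A|^HKp^*}{\ell}\le\varepsilon p^*.\qquad∎$$
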